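\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\tran}{\mathsf{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

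\title{Safety in Numbers:\\ Private Synthetic Data That Competes\\ with the Best Microaggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Microaggregation replaces groups of records by their averages. Boedihardjo, Strohmer and Vershynin used one particular microaggregation to generate, in polynomial time, differentially private synthetic data that preserves most low-dimensional marginals. We show that an efficient private algorithm can compete with every microaggregation into large enough groups, on every data set.

Fix $d$ and $\alpha$, and consider $n$ records in $\{0,1\}^p$. Our $\e$-differentially private algorithm runs in polynomial time. Its expected largest error over \emph{all} marginals of dimension at most $d$ exceeds by at most $\alpha$ that of the best microaggregation into groups of $(p/\e)\operatorname{polylog}n$ or more records, followed by randomized rounding. For independent samples from a population whose attributes are independent given a latent variable carrying $I$ nats of information, the error is $O((1+I)/\log n)$ once $n\ge(p/\e)^{1+c}$. For data in a convex subset of the unit ball, we match the smallest covariance loss achievable with $\delta^{-1/2}$ cells, where $\delta=p\log^2n/(\e n)$, up to a factor $1+\eta$ for any fixed $\eta$ and an additive power of $\delta$. Conversely, every private algorithm whose output stays near the convex hull of an independent sample is approximately a microaggregation of the population. The main tool is a stable, algorithmic form of Sudakov's inequality.
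\end{abstract}

\section{Introduction}

There is safety in numbers. An agency that would never publish one person's record will readily publish the average of a thousand records. The weak point of this practice is the choice of the groups. Good groups are found by inspecting the data, and that choice can itself expose individuals. Differential privacy closes this gap, but it appears to rule out an unrestricted search for good groups. In this paper we show that such a search can be done privately and in polynomial time, at a small cost in accuracy.

\subsection{State of the art}

{\bf Synthetic data.} Given records $x_1,\ldots,x_n\in\{0,1\}^p$, we want artificial records $z_1,\ldots,z_m\in\{0,1\}^p$ with nearly the same low-dimensional marginals. We measure accuracy by the largest error,
\begin{equation}\label{eq:err}
\err_d(z)=\max_{S\subset[p],\ 1\le|S|\le d}\ \Big|\frac1n\sum_{i=1}^n\prod_{j\in S}x_i(j)-\frac1m\sum_{i=1}^m\prod_{j\in S}z_i(j)\Big|.
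\end{equation}
Ullman and Vadhan \cite{UV} proved that, if one-way functions exist, no differentially private polynomial-time algorithm makes $\err_2$ small for all data sets.

{\bf Microaggregation} offers a partial way around this barrier. Boedihardjo, Strohmer and Vershynin \cite{BSV} partition the records into groups, average each group, add noise, and round at random. Their algorithm is private and efficient. For fixed $d$ and $n\gg(p/\e)^{1+c}$, its root mean square error over the marginals is $O(\sqrt{\log\log n/\log n})$. The iterated logarithm was removed in \cite{JSS,BSV2}.

{\bf Covariance loss} drives this analysis. Replacing a random vector $X$ by a conditional expectation $Y$ lowers its covariance matrix from $\Sigma_X$ to $\Sigma_Y$. If $\|X\|_2\le1$, some partition into $k$ cells makes the Frobenius norm of the difference $O(1/\sqrt{\log k})$, and this is sharp in the worst case \cite{BSV,JSS,BSV2}.

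These guarantees do not cover any specified marginal. They also give the same logarithmic rate for every data set, including those that have a nearly perfect grouping.

\subsection{Our contributions}

We study the following question.
\begin{quote}
\emph{If some microaggregation of a data set is accurate, can an efficient private algorithm be equally accurate without being told the groups?}
\end{quote}
We give the competing microaggregation a great deal of freedom. Its groups may overlap, may contain records fractionally, and may be weighted arbitrarily.

\begin{definition}[Microaggregation scheme]\label{def:scheme}
For an integer $1\le r\le n$, a \emph{group of size at least $r$} is an element of
$$
\WW_r=\Big\{w\in[0,1/r]^n:\ \sum_i w_i=1\Big\}.
$$
Its mean, covariance and information content are
$$
\bar x_w=\sum_iw_ix_i,\qquad
\Sigma_w=\sum_iw_i(x_i-\bar x_w)(x_i-\bar x_w)^\tran,\qquad
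\ell(w)=1+\sum_iw_i\log(nw_i).
$$
An \emph{$r$-scheme} is a finitely supported probability distribution $\nu$ on $\WW_r$. It generates the point $\bar x_w$ with $w\sim\nu$. We put $H(\nu)=\E_{w\sim\nu}\ell(w)$.
\end{definition}

We always have $1\le\ell(w)\le1+\log n$. A partition into $k$ cells of at least $r$ records gives an $r$-scheme: choose a cell with probability proportional to its size, and let $w$ be uniform on it. In this case $H(\nu)\le1+\log k$.

A scheme may depend on the data in any way, and it need not be private or efficiently computable. The only post-processing we allow it is randomized rounding for Boolean data, which turns each coordinate $\bar x_w(j)$ into an independent bit with that mean. Accordingly, $\err_d(\nu)$ is defined as in \eqref{eq:err}, with the second average replaced by $\E_{w\sim\nu}\prod_{j\in S}\bar x_w(j)$.

\subsection{All marginals}

Here is our main result. Throughout, $C$ denotes absolute constants.

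\begin{theorem}[Competing with every microaggregation]\label{thm:main}
Let $\e,\alpha\in(0,1)$, $t\ge1$ and $d\in\mathbb N$. Suppose that
$$
n\ge r\ge\frac{C\,t\,d^6\,p\log^4n}{\e\alpha^5},\qquad m\ge\frac{d\log(2p)}{\alpha^2}.
$$
There is an $\e$-differentially private algorithm that maps $x_1,\ldots,x_n\in\{0,1\}^p$ to $z_1,\ldots,z_m\in\{0,1\}^p$ so that, for every input and every $r$-scheme $\nu$,
\begin{equation}\label{eq:main}
\E\err_d(z)\le\err_d(\nu)+\frac{Cd^2H(\nu)}{t\log n}+C\alpha.
\end{equation}
Its running time is polynomial in $n^t$ and $p^d$, and linear in $m$.
\end{theorem}

For fixed $d$ and $\alpha$, take $t=d^2/\alpha$. The algorithm then runs in polynomial time and has error at most $\inf_\nu\err_d(\nu)+O(\alpha)$. The linear dependence of $r$ on $p/\e$ is needed already for $r=n$. Indeed, $n$ copies of one record have a scheme with no error, and recovering that record privately requires $n\gtrsim p/\e$ by the usual packing argument \cite{DR}.

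The middle term in \eqref{eq:main} charges a scheme only for the information it keeps. This yields an absolute guarantee for latent variable models.

\begin{corollary}[Populations with little common information]\label{cor:latent}
Fix $d\in\mathbb N$ and $c>0$, and let $\e\in(0,1)$ and $n\ge(p/\e)^{1+c}$. There is an $\e$-differentially private polynomial-time algorithm with Boolean output and the following property. Let $X\in\{0,1\}^p$ have conditionally independent coordinates given a random variable $G$. If the records are drawn independently from a distribution within total variation distance $\zeta$ of the law of $X$, then
$$
\E\err_d(z)\le C_{d,c}\Big(\zeta+\frac{1+I(X;G)}{\log n}\Big).
$$
\end{corollary}

The latent variable may be continuous, and the algorithm knows nothing about it. The smallest possible mutual information $I(X;G)$ is the multivariate form of Wyner's common information \cite{Wyner}. Thus all marginals are preserved with error $o(1)$ whenever the common information is $o(\log n)$. This includes every mixture of $n^{o(1)}$ product distributions, with no separation or identifiability condition.

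\subsection{Covariance loss}

For moments in the Frobenius norm, the additive term can be made polynomially small. Let $X=x_i$ for a uniformly random index $i$, and define
$$
\LL_k=\inf_G\|\Sigma_X-\Sigma_{\E[X|G]}\|_2,
$$
where $G$ ranges over all labels of $i$, possibly randomized, with at most $k$ values. In particular, $\LL_k$ is at most the covariance loss of the best partition of the given data into $k$ cells.

\begin{theorem}[Matching the optimal covariance loss]\label{thm:moments}
Fix $d\ge2$ and $\eta\in(0,1)$. Let $K$ be a convex body in the unit ball of $\R^p$, let $\e\in(0,1)$, and put $\delta=p\log^2n/(\e n)$. There is an $\e$-differentially private algorithm that maps $x_1,\ldots,x_n\in K$ to $y_1,\ldots,y_T\in K$ so that, for every input, every $k\le\delta^{-1/2}$ and every $1\le j\le d$,
$$
\E\Big\|\frac1n\sum_{i=1}^nx_i^{\otimes j}-\frac1T\sum_{s=1}^Ty_s^{\otimes j}\Big\|_2
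\le(1+\eta)\,c_j\,\LL_k+C_{d,\eta}\,\delta^{1/(9d)},
$$
where $c_1=1$ and $c_j=\binom j2$ for $j\ge2$. The running time, and the number of metric projections onto $K$, are polynomial in $n^{1/\eta}$ and $p^d$.
\end{theorem}

Suppose $n\ge(p/\e)^{1+c}$. The general bound $\LL_k\lesssim1/\sqrt{\log k}$ recovers the rate $1/\sqrt{\log n}$. Whenever $\LL_k$ decays like a power of $k$, the same algorithm converges like a power of $n$. Tight clusters are not required for $\LL_k$ to be small: if the data splits into $k$ classes with covariance matrices of operator norm $O(1/p)$, then $\LL_k=O(1/\sqrt p)$.

\subsection{Is there anything beyond microaggregation?}

Synthetic data should respect the constraints that the true data obeys. In \cite{BSV} these are convex constraints known in advance. Respecting all convex constraints, known or not, means staying in the convex hull of the input. Under this requirement microaggregation is essentially the only private method. Theorem~\ref{thm:converse} shows that a private output near the hull of $n$ independent samples must also be near the mean of a subpopulation whose mass is not much smaller than $1/n$. This leads to the following informal statement.

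\begin{theorem}[Instance optimality]\label{thm:informal}
Fix $\alpha>0$ and polynomially many queries $K\to[0,1]$ with gradients and Hessians of bounded norm. Suppose that, for some population, some $1$-differentially private algorithm attains error $e_0$ from $n_0$ samples while staying in their convex hull. It may be inefficient and tailored to that population. Then our polynomial-time $\e$-differentially private algorithm attains error $e_0+\alpha$ from $n\ge n_0(p/\e)\operatorname{polylog}n$ samples, and stays within average distance $\alpha$ of their hull.
\end{theorem}

The formal version is Theorem~\ref{thm:instance}.

\subsection{Finding averages blindly}

All our algorithms rest on one fact about high-dimensional point sets. There are exponentially many groups, yet a single random procedure comes close to the mean of each of them with substantial probability, and it barely reacts to any one record.

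\begin{theorem}[Stable covering]\label{thm:cover}
Let $1\le r\le n$. There are a random seed $\omega$, independent of the data, and a polynomial-time map $Y(\omega,x)\in\conv\{x_1,\ldots,x_n\}$, defined for data $x$ in the unit ball of $\R^p$, with the following properties.
\begin{enumerate}
\item[(a)] For every $\omega$ and all $x,x'$ that differ in one record,
$\|Y(\omega,x)-Y(\omega,x')\|_2\le C\log n/r$.
\item[(b)] For every $x$, every $w\in\WW_r$ and every $B>0$,
$$
\PP\Big\{\|Y(\omega,x)-\bar x_w\|_2^2\le\frac{C\,\ell(w)\tr\Sigma_w}{B}+\frac{16}n\Big\}\ge n^{-C_1}e^{-B},
$$
where $C_1$ is an absolute constant.
\end{enumerate}
\end{theorem}

Sudakov's inequality \cite{LT} implies that the means of all groups of size at least $n/k$ can be covered by $k^{O(1/a^2)}$ balls of radius $a$, in any dimension. Theorem~\ref{thm:cover} makes such a covering algorithmic and stable, and adapts its resolution to the variance of each group. The procedure is a projected random walk with shrinking steps.

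\subsection{Related work}

{\bf Efficient synthetic data.} Oracle-efficient algorithms \cite{DualQuery,NRW} assume a solver for an NP-hard problem over the whole data domain. Our outer loop in Section~\ref{s:marginals} is the DualQuery algorithm of \cite{DualQuery}. The new part replaces its solver by an efficient private search over the group means, a set that depends on the data. Fixed-parameter tractable cases are identified in \cite{FPT}. Mixtures of product distributions are fitted heuristically in \cite{RAP,RWM}. The classical algorithms that provably learn such mixtures \cite{FOS,CM} take time exponential in the number of components.

{\bf Private grouping.} Soria-Comas et al.\ \cite{SDSM} combine privacy with microaggregation by restricting how groups are formed. Private clustering, in particular \cite{GKM}, competes with the best partition for the $k$-means objective, which is the trace of the covariance loss. That trace can be of constant order for a scheme whose marginals are exact. Instance optimality in the Wasserstein distance is studied in \cite{FMST}.

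{\bf Techniques.} The set $\{\bar x_w:w\in\WW_r\}$ is a zonoid trimmed region \cite{KM}. Without privacy, one can search a convex hull by enumerating averages of a few records \cite{Barman}, but such candidates reveal those records. Our walk combines the least squares bound behind the projection mechanism \cite{NTZ} with a Gaussian shift, as in Talagrand's proof of the dual Sudakov inequality \cite{LT}. Its stability is related to that of regularized risk minimization \cite{CMS}, and its starting point uses random Fourier features \cite{RR}. Linearizing around a guessed point goes back at least to \cite{AKK}.

The polynomials in our bounds have large degrees, and we make no claim of practicality. We do not know whether the middle term of \eqref{eq:main} is necessary for marginals.

\subsection{Outline of the paper}

Section~\ref{s:prelim} collects preliminaries. Section~\ref{s:cover} proves the stable covering theorem, and Section~\ref{s:max} turns it into a private optimizer for nonconvex functions. Sections~\ref{s:marginals} and~\ref{s:moments} apply this optimizer to marginals and to moments. Section~\ref{s:opt} proves the converse and instance optimality.

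\section{Preliminaries}\label{s:prelim}

\subsection{Basic notation}

We assume $n\ge3$. Logarithms are natural, and $\lesssim$ suppresses absolute constants. The norm $\|\cdot\|_2$ is Euclidean for vectors and Frobenius for matrices and tensors, while $\|\cdot\|$ is the operator norm. For a positive semidefinite matrix $A$, let $\|h\|_A^2=\ip{Ah}h$. The unit ball of $\R^p$ is $B_2^p$. The set $K\subset B_2^p$ is always compact and convex with nonempty interior, and $\pi_K$ is the Euclidean metric projection onto it.

Write $V(w)=\tr\Sigma_w$. For every $y\in\R^p$,
\begin{equation}\label{eq:bv}
\sum_iw_i\|x_i-y\|_2^2=V(w)+\|\bar x_w-y\|_2^2.
\end{equation}
In particular, $V(w)\le1$ for data in $B_2^p$. By Jensen's inequality, all real $a_1,\ldots,a_n$ satisfy
\begin{equation}\label{eq:gibbs}
\sum_iw_ia_i\le\ell(w)-1+\log\Big(\frac1n\sum_ie^{a_i}\Big).
\end{equation}

We work with real arithmetic. Sampling from the standard continuous distributions, computing eigendecompositions and solving the convex programs below are treated as exact polynomial-time operations; see Remark~\ref{rem:precision}.

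\subsection{Differential privacy}

Two data sets are \emph{neighbors} if they differ in one record. An algorithm $\mathcal M$ is \emph{$\e$-differentially private} if $\PP\{\mathcal M(x)\in S\}\le e^\e\,\PP\{\mathcal M(x')\in S\}$ for all neighbors $x,x'$ and all measurable $S$. A function has \emph{sensitivity} $\Delta$ if its values on neighbors differ by at most $\Delta$ in Euclidean norm. We use three standard facts.

\begin{lemma}[\cite{DR,MT,CMS}]\label{lem:dp}
\begin{enumerate}
\item[(a)] Privacy parameters add under adaptive composition, and post-processing preserves privacy.
\item[(b)] Let $f_1,\ldots,f_N$ be real functions of sensitivity $\Delta$. Choosing $I=i$ with probability proportional to $\exp(\e f_i/(2\Delta))$ is $\e$-differentially private, and $\E f_I\ge\max_if_i-(2\Delta/\e)\log N$.
\item[(c)] Let $f$ take values in $\R^D$ and have sensitivity $\Delta$. Let $\xi$ have density proportional to $\exp(-\e\|\xi\|_2/\Delta)$. Then $f+\xi$ is $\e$-differentially private, and $\E\xi\xi^\tran=(D+1)(\Delta/\e)^2I$.
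\end{enumerate}
\end{lemma}

\section{Stable covering}\label{s:cover}

In this section we prove Theorem~\ref{thm:cover}. The records lie in $B_2^p$, and $r$ is fixed.

\subsection{Penalized projection}

For $z\in\R^p$, $\kappa\in[0,1/2]$ and $\gamma>0$, let $\hat w$ minimize
\begin{equation}\label{eq:proj}
\|\bar x_w-z\|_2^2+\kappa V(w)+\gamma\,\ell(w)\qquad\text{over }w\in\WW_r,
\end{equation}
and put $\Pi_{\kappa,\gamma}(z)=\bar x_{\hat w}$. By \eqref{eq:bv}, the objective equals
\begin{equation}\label{eq:proj2}
(1-\kappa)\|\bar x_w\|_2^2-2\ip{\bar x_w}z+\kappa\sum_iw_i\|x_i\|_2^2+\gamma\,\ell(w)+\|z\|_2^2,
\end{equation}
so it is strictly convex in $w$.

Changing one record can change all the optimal weights. Nevertheless, the optimal mean obeys the same sensitivity bound as the mean of a fixed group.

\begin{lemma}[Stability]\label{lem:stable}
Let $\Pi_{\kappa,\gamma}$ and $\Pi'_{\kappa,\gamma}$ be defined by neighboring data sets. For all $z,z'\in\R^p$,
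$$
\|\Pi_{\kappa,\gamma}(z)-\Pi'_{\kappa,\gamma}(z')\|_2\le\frac{\|z-z'\|_2}{1-\kappa}+\frac2r.
$$
\end{lemma}

\begin{proof}
\emph{Step 1: a monotone map.} For $u\in\R^p$, put $s_i(u)=2\ip u{x_i}-\kappa\|x_i\|_2^2$. Let $w(u)$ be the maximizer of $\sum_iw_is_i(u)-\gamma\ell(w)$ over $\WW_r$, and let $\Psi(u)=\bar x_{w(u)}$. Adding the inequalities that express the optimality of $w(u)$ and of $w(v)$ gives
\begin{equation}\label{eq:mono}
\ip{\Psi(u)-\Psi(v)}{u-v}\ge0.
\end{equation}
Define $w'(u)$ and $\Psi'(u)$ in the same way for the neighboring data set, which differs in record $i_0$.

\emph{Step 2: changing a record.} By the Lagrange conditions,
$$
w_i(u)=\min\big(1/r,\ c\,e^{s_i(u)/\gamma}\big)
$$
for a normalizing constant $c>0$. The same formula holds for $w'(u)$ with a constant $c'$, and the scores $s_i(u)$ agree for $i\ne i_0$. By symmetry we may assume $c\ge c'$. Then $w_i(u)\ge w_i'(u)$ for all $i\ne i_0$. So the two weighted data sets share a common part of mass $1-w'_{i_0}(u)\ge1-1/r$. Since the ball has diameter $2$,
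\begin{equation}\label{eq:psi}
\|\Psi(u)-\Psi'(u)\|_2\le2/r\qquad\text{for every }u.
\end{equation}

\emph{Step 3: conclusion.} Let $y=\Pi_{\kappa,\gamma}(z)$ and $u=z-(1-\kappa)y$. A minimizer of the convex function \eqref{eq:proj2} remains a minimizer when the quadratic term is replaced by its linearization at that point. Hence $y=\Psi(u)$. Likewise, $y'=\Pi'_{\kappa,\gamma}(z')$ satisfies $y'=\Psi'(u')$ with $u'=z'-(1-\kappa)y'$. Put
$$
D=y-y',\qquad e=\Psi(u')-\Psi'(u'),\qquad f=\frac{z-z'}{1-\kappa}.
$$
Then $\Psi(u)-\Psi(u')=D-e$ and $u-u'=(1-\kappa)(f-D)$. By \eqref{eq:mono}, $\ip{D-e}{D-f}\le0$. This says that $D$ lies in the ball with diameter $[e,f]$, so $\|D\|_2\le\|e\|_2+\|f\|_2$. Now apply \eqref{eq:psi}.
\end{proof}

\subsection{One step of the walk}

Next we show that a random step, followed by a penalized projection, has a fair chance of approaching any given group mean.

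\begin{lemma}[Contraction]\label{lem:step}
Let $w\in\WW_r$, $\rho>0$, $V(w)\le\rho^2$ and $\ell(w)\le\Lambda$. Let $\kappa\in(0,1/2]$, and set
\begin{equation}\label{eq:params}
\gamma=\frac{\kappa\rho^2}\Lambda,\qquad\sigma=\frac{\kappa\rho}{2\sqrt\Lambda}.
\end{equation}
If $\|y-\bar x_w\|_2^2\le16\kappa\rho^2$ and $g\sim N(0,I_p)$, then
$$
\PP\big\{\|\Pi_{\kappa,\gamma}(y+\sigma g)-\bar x_w\|_2^2\le8\kappa\rho^2\big\}\ge e^{-65\Lambda/\kappa}.
$$
\end{lemma}

\begin{proof}
\emph{Step 1: starting at the target.} Let $\hat w$ minimize \eqref{eq:proj} for $z=\bar x_w+\sigma g$, and put $D=\bar x_{\hat w}-\bar x_w$. Comparing $\hat w$ with $w$ gives
$$
\|D\|_2^2-2\sigma\ip gD+\kappa V(\hat w)+\gamma\ell(\hat w)\le\kappa V(w)+\gamma\ell(w)\le2\kappa\rho^2.
$$
Let $a_i=\|x_i-\bar x_w\|_2$, and write $\ip g{x_i-\bar x_w}=a_ig_i$, where each $g_i$ is standard normal. The $g_i$ need not be independent. By \eqref{eq:bv}, $V(\hat w)=\sum_i\hat w_ia_i^2-\|D\|_2^2$. Therefore
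$$
(1-\kappa)\|D\|_2^2\le2\kappa\rho^2+\sum_i\hat w_i\big(2\sigma a_ig_i-\kappa a_i^2\big)-\gamma\ell(\hat w).
$$
We have $2\sigma a_ig_i-\kappa a_i^2\le\sigma^2g_i^2/\kappa=\gamma g_i^2/4$. So \eqref{eq:gibbs} yields
$$
(1-\kappa)\|D\|_2^2\le2\kappa\rho^2+\gamma\Big[\log\Big(\frac1n\sum_ie^{g_i^2/4}\Big)-1\Big].
$$
Since $\E e^{g_i^2/4}=\sqrt2$, the bracket has negative expectation by Jensen's inequality. Thus $\E\|D\|_2^2\le4\kappa\rho^2$. Let
$$
S=\{z:\ \|\Pi_{\kappa,\gamma}(z)-\bar x_w\|_2^2\le8\kappa\rho^2\}.
$$
Markov's inequality gives $\PP\{\bar x_w+\sigma g\in S\}\ge1/2$.

\emph{Step 2: shifting the start.} Put $v=(\bar x_w-y)/\sigma$, so that $\|v\|_2^2\le64\Lambda/\kappa$. By a change of variables and the Cauchy--Schwarz inequality,
$$
\frac12\le\E\Big[\mathbf 1_S(y+\sigma g)\,e^{\ip vg-\|v\|_2^2/2}\Big]\le\PP\{y+\sigma g\in S\}^{1/2}\,e^{\|v\|_2^2/2}.
$$
Hence $\PP\{y+\sigma g\in S\}\ge\frac14e^{-64\Lambda/\kappa}$. The claim follows because $\Lambda/\kappa\ge2>\log4$.
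\end{proof}

\subsection{The starting point}

The walk has to start within a few standard deviations of its target. A random record would often do, but it would not be stable. We average the records favored by a random periodic function instead.

Given $\rho>0$, let $R=\lceil72\log(4n)\rceil$. Draw independent $u_1,\ldots,u_R\sim N(0,I_p)$ and independent uniform $b_1,\ldots,b_R\in[0,2\pi)$. Give record $i$ the score
$$
\frac1R\sum_{l=1}^R\cos\big(\ip{u_l}{x_i}/\rho+b_l\big).
$$
Let $\mathrm{START}(\rho)$ be the average of the $\lceil r/2\rceil$ records with the highest scores, with ties broken by index.

\begin{lemma}[Starting point]\label{lem:start}
For fixed $u_l$ and $b_l$, the point $\mathrm{START}(\rho)$ has sensitivity $4/r$. If $w\in\WW_r$ and $2V(w)\le\rho^2$, then $\|\mathrm{START}(\rho)-\bar x_w\|_2\le2\rho$ with probability at least $n^{-C}$.
\end{lemma}

\begin{proof}
For two neighbors, both selections contain the top $\lceil r/2\rceil-1$ of the unchanged records. So the two averages differ in at most one term, which proves the first claim.

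The phases $\ip{u_l}{\bar x_w}/\rho+b_l$ are independent and uniform modulo $2\pi$, and they are independent of the $u_l$. With probability $\pi^{-R}$, all of them lie in $[-1,1]$. Condition on this event. The score of record $i$ is then an average of $R$ independent variables in $[-1,1]$ with mean
$$
\sin(1)\exp\big(-\|x_i-\bar x_w\|_2^2/(2\rho^2)\big).
$$
By Hoeffding's inequality, all $n$ scores are within $1/6$ of their means with probability at least $1-2ne^{-R/72}\ge1/2$. Since $\sin(1)(e^{-1/2}-e^{-2})>1/3$, every record within distance $\rho$ of $\bar x_w$ then outranks every record farther than $2\rho$.

By Markov's inequality, the records within distance $\rho$ carry at least half the weight of $w$. There are therefore at least $\lceil r/2\rceil$ of them. So all selected records, and their average, lie within $2\rho$ of $\bar x_w$. This happens with probability at least $\pi^{-R}/2\ge n^{-C}$.
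\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

The map $Y$ is given by Algorithm~\ref{alg:walk}, and $\omega$ consists of all its random choices.

\begin{algorithm}[ht]
\caption{WALK}\label{alg:walk}
{\bf Input:} $x_1,\ldots,x_n\in B_2^p$ and $r$. Let $J_0=\lceil\log_2n\rceil$.
\begin{enumerate}
\item Choose independently and uniformly
$$J\in\{0,1,\ldots,J_0\},\qquad\Lambda\in\{1,2,4,\ldots,2^{J_0}\},\qquad\rho^2\in\{2,1,\tfrac12,\ldots,2^{-J_0}\}.$$
\item Set $y_0=\mathrm{START}(\rho)$.
\item For $j=1,\ldots,J$: put $\kappa=2^{-j}$, define $\gamma$ and $\sigma$ by \eqref{eq:params}, draw a fresh $g\sim N(0,I_p)$, and set $y_j=\Pi_{\kappa,\gamma}(y_{j-1}+\sigma g)$.
\end{enumerate}
{\bf Output:} $Y=y_J$.
\end{algorithm}

(a) Fix $\omega$, and let $\Delta_j$ be the distance between the points $y_j$ computed from two neighbors. Lemmas~\ref{lem:start} and~\ref{lem:stable} give
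$$
\Delta_0\le\frac4r,\qquad\Delta_j\le\frac{\Delta_{j-1}}{1-2^{-j}}+\frac2r.
$$
Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$, we get $\Delta_J\le8(J+2)/r\lesssim\log n/r$.

(b) We single out one value of each parameter. Take the smallest available $\Lambda\ge\ell(w)$ and the smallest available $\rho^2\ge2V(w)$. Then
$$
\Lambda\le2\ell(w),\qquad\rho^2\le\min\big(2,\ 4V(w)+1/n\big).
$$
Take the largest $J\le J_0$ with $260\,\ell(w)(2^J-1)\le B$. The algorithm makes these three choices with probability at least $n^{-C}$. Condition on this.

Let $\mathcal E_j$ be the event that $\|y_j-\bar x_w\|_2^2\le8\cdot2^{-j}\rho^2$. By Lemma~\ref{lem:start}, $\PP(\mathcal E_0)\ge n^{-C}$. Given any history on which $\mathcal E_{j-1}$ holds, Lemma~\ref{lem:step} shows that $\mathcal E_j$ has probability at least $\exp(-65\Lambda2^j)$. Hence
$$
\PP(\mathcal E_J)\ge n^{-C}\exp\big(-130\Lambda(2^J-1)\big)\ge n^{-C}e^{-B}.
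$$
It remains to bound $8\cdot2^{-J}\rho^2$. If $J=J_0$, it is at most $16/n$. Otherwise the maximality of $J$ gives $2^{-J}\le520\,\ell(w)/B$, so it is at most $C\ell(w)V(w)/B+8/n$. \qed

\begin{remark}[Optimality]
The linear dependence of the exponent on $B$ cannot be improved in general. Let the records be orthonormal, and let $n/r$ exceed a large constant. There are $(n/r)^{cr}$ sets of $r$ records with pairwise intersections at most $r/2$. Their means are at squared distance at least $1/r$ from each other. For any random point, one of these means is therefore approached within squared distance $1/(5r)$ with probability at most $(n/r)^{-cr}$. Theorem~\ref{thm:cover} gives probability $(n/r)^{-Cr}n^{-C_1}$.
\end{remark}

\begin{remark}[Precision]\label{rem:precision}
The objective \eqref{eq:proj2} is strongly convex in $\bar x_w$, so the ellipsoid method computes $\Pi_{\kappa,\gamma}$ to accuracy $n^{-3}$ in polynomial time. Errors of this size affect only the constants above, because $1/r\ge1/n$ and $\kappa\rho^2\ge1/(4n^2)$ throughout the walk.
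\end{remark}

\section{Private maximization}\label{s:max}

\subsection{Smooth functions}

We now maximize a smooth function over the group means. No concavity is assumed. We run the walk many times, improve each result by one gradient step, and privately select the best.

\begin{theorem}[Private maximization]\label{thm:max}
Let $F:K\to\R$ be $L$-Lipschitz with $\beta$-Lipschitz gradient. Let $\e\in(0,1)$, $t\ge1$ and $1\le r\le n$, and put
\begin{equation}\label{eq:theta}
\theta=\frac{t\,p\log^2n}{\e r}.
\end{equation}
There is an $\e$-differentially private algorithm that, given $x_1,\ldots,x_n\in K$, outputs a sum $\tilde y+\xi$ of two random vectors. Here $\tilde y\in\conv\{x_i\}$, $\E\xi\xi^\tran\preceq C(\theta^2/p)I$, and every $w\in\WW_r$ satisfies
$$
\E F(\tilde y)\ge F(\bar x_w)-\frac{C\beta\,\ell(w)V(w)}{t\log n}-C(L+\beta)\theta.
$$
The running time, and the number of evaluations of $F$ and $\nabla F$, are polynomial in $n^t$ and $p$.
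\end{theorem}

\begin{proof}
\emph{Step 1: a gradient step.} For an output $Y$ of the walk, define
$$
Y^+=\Pi_{0,1/n}(z),\qquad z=Y+\nabla F(Y)/\beta.
$$
The map $Y\mapsto z$ is $2$-Lipschitz. By Theorem~\ref{thm:cover}(a) and Lemma~\ref{lem:stable}, the point $Y^+$ has sensitivity $\Delta=C\log n/r$ for each fixed seed.

Let $Q(y)=F(Y)+\ip{\nabla F(Y)}{y-Y}-\frac\beta2\|y-Y\|_2^2$. Smoothness gives
$$
F(y)-\beta\|y-Y\|_2^2\le Q(y)\le F(y)\qquad\text{on }K.
$$
Up to an additive constant, $Q(y)$ equals $-\frac\beta2\|y-z\|_2^2$. Also, \eqref{eq:proj} gives $\|Y^+-z\|_2^2\le\|\bar x_w-z\|_2^2+\log n/n$. Hence
\begin{equation}\label{eq:grad}
F(Y^+)\ge Q(Y^+)\ge Q(\bar x_w)-\frac{\beta\log n}n\ge F(\bar x_w)-\beta\|Y-\bar x_w\|_2^2-\frac{\beta\log n}n.
\end{equation}

\emph{Step 2: privacy.} Draw $N=\lceil n^{C_1+t}\log n\rceil$ independent seeds and compute $Y_1^+,\ldots,Y_N^+$. The scores $F(Y_i^+)$ have sensitivity $L\Delta$. Choose an index $I$ by Lemma~\ref{lem:dp}(b) with parameter $\e/2$, and set $\tilde y=Y_I^+$. Add noise $\xi$ by Lemma~\ref{lem:dp}(c) with parameter $\e/2$ and sensitivity $\Delta$. For every fixed list of seeds, this is $\e$-differentially private by composition. The seeds do not depend on the data, so the whole algorithm is private.

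\emph{Step 3: accuracy.} The noise has covariance $(p+1)(2\Delta/\e)^2I\preceq C(\theta^2/p)I$. Apply Theorem~\ref{thm:cover}(b) with $B=t\log n$. With probability at least $1-1/n$, some $Y_i$ satisfies the bound there, and we use \eqref{eq:grad} for it. On the remaining event we lose at most $2L$. The selection loses at most $(4L\Delta/\e)\log N\lesssim L\theta$ in expectation. Since $\log n/n\le\theta$, the result follows.
\end{proof}

\subsection{Changing the geometry}

The functions in our applications are curved only in some directions. Running the walk in a norm adapted to $F$ makes us pay only for the variance in those directions.

\begin{definition}
Let $A$ be positive semidefinite with $\|x\|_A\le1$ on $K$. A $C^2$ function $F:K\to\R$ is \emph{$(A,\beta)$-smooth} if, for all $x\in K$ and $h\in\R^p$,
$$
|\ip{\nabla F(x)}h|\le\beta\big(\|h\|_A+\|h\|_2\big),\qquad|\ip{\nabla^2F(x)h}h|\le\beta\|h\|_A^2.
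$$
\end{definition}

\begin{corollary}[Anisotropic maximization]\label{cor:max}
Let $F$ be $(A,\beta)$-smooth, let $\tau\in(0,1]$, and suppose that $\theta\le\tau^{3/2}$ in \eqref{eq:theta}. There is an $\e$-differentially private algorithm, with running time as in Theorem~\ref{thm:max}, that outputs $\tilde y+\xi$ with $\tilde y\in\conv\{x_i\}$, $\E\xi\xi^\tran\preceq C(\tau^2/p)I$, and
$$
\E F(\tilde y)\ge F(\bar x_w)-\frac{C\beta\,\ell(w)\ip A{\Sigma_w}}{t\log n}-C\beta\tau\qquad\text{for every }w\in\WW_r.
$$
\end{corollary}

\begin{proof}
Let $U=((A+\tau I)/2)^{1/2}$. Then $UK\subset B_2^p$, and
$$
\|h\|_A\le\sqrt2\,\|Uh\|_2,\qquad\|h\|_2\le\sqrt{2/\tau}\,\|Uh\|_2.
$$
So $F\circ U^{-1}$ is $(3\beta/\sqrt\tau)$-Lipschitz on $UK$, with $2\beta$-Lipschitz gradient. Apply Theorem~\ref{thm:max} to the records $Ux_i$, and multiply the output by $U^{-1}$.

The variance of a transformed group is $\tr(U\Sigma_wU)\le\ip A{\Sigma_w}+\tau$. Since $\ell(w)\le2\log n$ and $\theta/\sqrt\tau\le\tau$, the bound on $\E F(\tilde y)$ follows. The noise covariance becomes at most $C(\theta^2/p)U^{-2}\preceq2C(\tau^2/p)I$.
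\end{proof}

\section{Marginals}\label{s:marginals}

We first treat an arbitrary finite family of smooth queries. We then specialize to Boolean data and to latent variable models.

\subsection{Regular queries}

\begin{definition}
Let $\beta\ge1$. A $C^2$ function $q:K\to[0,1]$ is \emph{$\beta$-regular} if it comes with a positive semidefinite matrix $A_q$ such that $\tr A_q\le p$, $\|x\|_{A_q}\le1$ on $K$, and
$$
|q(\pi_Ky)-q(\pi_Kz)|\le\beta\|y-z\|_{A_q},\qquad|\ip{\nabla^2q(x)h}h|\le\beta\|h\|_{A_q}^2
$$
for all $x\in K$ and $y,z,h\in\R^p$.
\end{definition}

For example, if $\|\nabla q\|_2\le\beta$ and $\|\nabla^2q\|\le\beta$ on $K$, we can take $A_q=I$. By Jensen's inequality, an average of $\beta$-regular queries is $(A,\beta)$-smooth, where $A$ is the average of their matrices.

Write $q(x)=\frac1n\sum_iq(x_i)$. For a family $\QQ$ of queries and a scheme $\nu$, put
$$
\err_\QQ(\nu)=\max_{q\in\QQ}\big|q(x)-\E_{w\sim\nu}q(\bar x_w)\big|.
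$$

\begin{theorem}[Regular queries]\label{thm:regular}
Let $\QQ$ consist of $M$ queries that are $\beta$-regular. Let $\e,\alpha\in(0,1)$ and $t\ge1$, and suppose that
\begin{equation}\label{eq:r}
n\ge r\ge\frac{C\,t\,\beta^2\,p\,\log^2n\,\log^2(2M)}{\e\alpha^5}.
\end{equation}
Then Algorithm~\ref{alg:synth} is $\e$-differentially private. For every input and every $r$-scheme $\nu$,
$$
\E\max_{q\in\QQ}\Big|q(x)-\frac1T\sum_{s=1}^Tq(y_s)\Big|
\le\err_\QQ(\nu)+\frac{C\beta}{t\log n}\max_{q\in\QQ}\E_{w\sim\nu}\ell(w)\ip{A_q}{\Sigma_w}+C\alpha.
$$
Moreover, $\E\dist(y_s,\conv\{x_i\})\lesssim\alpha/\beta$ for each $s$. The running time, and the number of evaluations of $q$, $\nabla q$ and $\pi_K$, are polynomial in $n^t$ and $M$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Private synthetic data for regular queries}\label{alg:synth}
{\bf Input:} $x_1,\ldots,x_n\in K$, the family $\QQ$, and $\e,\alpha,t,r$.

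Let $\QQ'=\QQ\cup\{1-q:q\in\QQ\}$, $T=\lceil\log(2M)/\alpha^2\rceil$ and $b=\lceil\beta^2\log n/\alpha^2\rceil$. For $s=1,\ldots,T$:
\begin{enumerate}
\item Draw $b$ independent queries from the distribution on $\QQ'$ given by
$$\lambda_s(q)\propto\exp\Big(\alpha\sum_{u<s}\big(q(x)-q(y_u)\big)\Big).$$
\item Let $\hat F$ be their average, and $A$ the average of their matrices.
\item Apply Corollary~\ref{cor:max} to $\hat F$ and $A$, with $\tau=\alpha/\beta$ and privacy parameter $\e/(2T)$. Set $y_s=\pi_K(\tilde y+\xi)$.
\end{enumerate}
{\bf Output:} $y_1,\ldots,y_T\in K$.
\end{algorithm}

\begin{proof}
\emph{Step 1: privacy.} Given the earlier outputs, the exponent in $\lambda_s$ has sensitivity $\alpha T/n$. By Lemma~\ref{lem:dp}(b), the $bT$ draws together cost $2\alpha bT^2/n$, which is at most $\e/2$ by \eqref{eq:r}. The pair $(\hat F,A)$ is determined by these draws, and the $T$ maximizations cost another $\e/2$. Condition \eqref{eq:r} also gives $2Ttp\log^2n/(\e r)\le\tau^{3/2}$, as Corollary~\ref{cor:max} requires.

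\emph{Step 2: sampling the queries.} Fix a round $s$ and condition on the earlier rounds. Let $F_s=\sum_q\lambda_s(q)\,q$. Let $q_1,\ldots,q_b$ be the sampled queries, and let $g_1,\ldots,g_b$ be independent standard normal variables. Gaussian symmetrization \cite{Vershynin} gives
$$
\E\sup_{y\in\conv\{x_i\}}\big(\hat F(y)-F_s(y)\big)\lesssim\frac1b\E\sup_{y\in\conv\{x_i\}}\sum_{l=1}^bg_l\,q_l(y).
$$
For fixed queries, the process on the right has increments of variance
$$
\sum_l\big(q_l(y)-q_l(y')\big)^2\le b\beta^2\|y-y'\|_A^2.
$$
Let $g\sim N(0,I_p)$. By the Sudakov--Fernique inequality \cite{Vershynin}, its expected supremum is at most $\beta\sqrt b\,\E\max_i\ip g{A^{1/2}x_i}\le\beta\sqrt{2b\log n}$. Our choice of $b$ therefore gives
\begin{equation}\label{eq:unif}
\E F_s(\tilde y)\ge\E\hat F(\tilde y)-C\alpha.
\end{equation}

\emph{Step 3: one round.} Since $\tr A_q\le p$, we have $\E\|\xi\|_{A_q}^2\lesssim\tau^2$ for every $q$. Since $\pi_K\tilde y=\tilde y$, regularity gives $\E F_s(y_s)\ge\E F_s(\tilde y)-C\alpha$. Similarly, $\E\|y_s-\tilde y\|_2\le\E\|\xi\|_2\lesssim\tau$, which proves the claim about the convex hull.

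Average the conclusion of Corollary~\ref{cor:max} over $w\sim\nu$ and over the sampled queries. Together with \eqref{eq:unif}, this yields
$$
\E F_s(y_s)\ge\sum_q\lambda_s(q)\,\E_{w\sim\nu}\Big[q(\bar x_w)-\frac{C\beta\,\ell(w)\ip{A_q}{\Sigma_w}}{t\log n}\Big]-C\alpha.
$$
Hence $\E[F_s(x)-F_s(y_s)]$ is at most the right-hand side of the bound in the theorem.

\emph{Step 4: multiplicative weights.} Put $G_s(q)=q(x)-q(y_s)\in[-1,1]$. By Hoeffding's lemma,
$$
\log\sum_q\lambda_s(q)e^{\alpha G_s(q)}\le\alpha\big(F_s(x)-F_s(y_s)\big)+\frac{\alpha^2}2.
$$
When summed over $s$, the left-hand sides telescope to $\log\big(|\QQ'|^{-1}\sum_q\exp(\alpha\sum_sG_s(q))\big)$. Therefore
$$
\max_{q\in\QQ'}\frac1T\sum_sG_s(q)\le\frac1T\sum_s\big(F_s(x)-F_s(y_s)\big)+\frac{\log(2M)}{\alpha T}+\frac\alpha2.
$$
The left-hand side is the largest absolute error over $\QQ$. Take expectations and use Step 3.
\end{proof}

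\subsection{Boolean data: proof of Theorem~\ref{thm:main}}

Divide the records by $\sqrt p$, and let $K=p^{-1/2}[0,1]^p$. For $1\le|S|\le d$, put
$$
q_S(y)=\prod_{j\in S}\sqrt p\,y(j),\qquad A_S=\frac p{|S|}\sum_{j\in S}e_je_j^\tran.
$$
Then $\tr A_S=p$ and $\|y\|_{A_S}\le1$ on $K$. By the Cauchy--Schwarz inequality,
$$
\sqrt p\sum_{j\in S}|h(j)|\le d\,\|h\|_{A_S}.
$$
Since $\pi_K$ clips each coordinate separately, the left-hand side bounds $|q_S(\pi_K(y+h))-q_S(\pi_Ky)|$. Its square bounds $|\ip{\nabla^2q_S\,h}h|$ on $K$. So each $q_S$ is $d^2$-regular.

There are $M\le p^d$ queries. The hypothesis of Theorem~\ref{thm:main} forces $p\le n$, so it implies \eqref{eq:r}. Also, $\ip{A_S}{\Sigma_w}\le\sum_iw_i\|x_i\|_{A_S}^2\le1$. Theorem~\ref{thm:regular} thus bounds the error of $y_1,\ldots,y_T$ by the right-hand side of \eqref{eq:main}.

Generate each $z_i$ independently by choosing $s$ uniformly and rounding $\sqrt p\,y_s$ at random. Given the $y_s$, the marginal of $z$ on $S$ is an average of $m$ independent bits with mean $\frac1T\sum_sq_S(y_s)$. By Hoeffding's inequality, the expected largest deviation is $O(\sqrt{\log(2M)/m})=O(\alpha)$. \qed

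\subsection{Latent variables: proof of Corollary~\ref{cor:latent}}

We need to pass from a subpopulation to a group in the sample.

\begin{lemma}[Sampling a subpopulation]\label{lem:sample}
Let $X,x_1,\ldots,x_n$ be independent and identically distributed in $B_2^p$. Let $0\le\varphi\le n/(2r)$ and $\E\varphi(X)=1$. There is a group $w\in\WW_r$, depending on the sample, such that
$$
\E\big\|\bar x_w-\E[\varphi(X)X]\big\|_2\lesssim\frac1{\sqrt r},\qquad
\E\ell(w)\lesssim1+\E\big[\varphi(X)\log_+\varphi(X)\big].
$$
\end{lemma}

\begin{proof}
Let $z=\E[\varphi(X)X]$ and $Z=\sum_i\varphi(x_i)$. If $Z\ge n/2$, put $w_i=\varphi(x_i)/Z\le1/r$. Otherwise let $w$ be uniform. Since $\E\varphi^2\le n/(2r)$, Chebyshev's inequality shows that the second case has probability at most $2/r$. In the first case,
$$
\|\bar x_w-z\|_2\le\frac2n\Big\|\sum_i\varphi(x_i)(x_i-z)\Big\|_2,\qquad
\ell(w)\le1+\log2+\frac2n\sum_i\varphi(x_i)\log_+\varphi(x_i).
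$$
The vectors $\varphi(x_i)(x_i-z)$ are independent and centered, with second moments at most $2n/r$. Take expectations.
\end{proof}

To prove the corollary, use Theorem~\ref{thm:main} with $t=1$, $\alpha=1/\log n$, $m=n$ and $r=\lceil Cd^6p\log^9n/\e\rceil$. We may assume that $n$ is large in terms of $d$ and $c$, since otherwise the bound is trivial. Then $k=n/(4r)$ satisfies $\log k\ge c'\log n$, where $c'>0$ depends only on $c$.

By Carath\'eodory's theorem, we may assume that $G$ takes finitely many values, without changing the law of $X$ or $I(X;G)$. Let $X'$ have the law of the records. Couple it with $X$ so that $\PP\{X'\ne X\}\le\zeta$ and so that $X'$ is independent of $G$ given $X$. Then $I(X';G)\le I(X;G)$.

Let $\varphi_g$ be the density of the law of $X'$ given $G=g$, relative to the law of $X'$. Put $a_g=\E[\varphi_g(X')\log_+\varphi_g(X')]$. Since $u\log u\ge-1/e$, we have $\E a_G\le1+I(X;G)$. The mass
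$$
\pi_g=\E\big[\varphi_g(X')\,\mathbf 1_{\{\varphi_g(X')>k\}}\big]
$$
is at most $a_g/\log k$. If $\pi_g\le1/2$, replace $\varphi_g$ by $\varphi_g\mathbf 1_{\{\varphi_g\le k\}}/(1-\pi_g)$. Otherwise replace it by $1$. The new density $\psi_g$ is at most $n/(2r)$ and satisfies $\E[\psi_g\log_+\psi_g]\lesssim1+a_g$. The law it defines is within total variation distance $2\pi_g$ of the old one.

Apply Lemma~\ref{lem:sample} to $\psi_g$ and the records divided by $\sqrt p$. This gives groups $w_g$. Let $\nu$ be the law of $w_G$, with $G$ independent of the sample. Then $\E H(\nu)\lesssim1+I(X;G)$. In the original scale,
$$
\E\big\|\bar x_{w_G}-\E[X|G]\big\|_\infty\lesssim\zeta+\frac{1+I(X;G)}{\log k}+\sqrt{\frac pr}.
$$
By conditional independence, the marginals of $X$ equal $\E\prod_{j\in S}\E[X(j)|G]$. A product of at most $d$ coordinates is $d$-Lipschitz on $[0,1]^p$ in the maximum norm. Finally, the expected largest difference between the marginals of the sample and those of $X$ is at most $\zeta+C\sqrt{d\log(2p)/n}$. Altogether,
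$$
\E\err_d(\nu)\le C_{d,c}\Big(\zeta+\frac{1+I(X;G)}{\log n}\Big).
$$
Substituting $\nu$ into \eqref{eq:main} completes the proof. \qed

\section{Moments}\label{s:moments}

In this section we prove Theorem~\ref{thm:moments}. Let $\Phi(y)=(y,y^{\otimes2},\ldots,y^{\otimes d})$. On the Euclidean space of such tuples of symmetric tensors, define
$$
\BB=\Big\{\lambda:\ \sum_jc_j\|\lambda_j\|_2\le1\Big\},\qquad
\|a\|_*=\max_{\lambda\in\BB}\ip\lambda a=\max_j\frac{\|a_j\|_2}{c_j}.
$$
As before, $X$ is a uniformly chosen record.

\subsection{Curvature of polynomials}

The link with covariance loss is that one matrix of bounded Frobenius norm controls the curvature of a polynomial on the whole ball.

\begin{lemma}[Curvature]\label{lem:curv}
For $\lambda\in\BB$, the function $F=\ip\lambda\Phi$ is $2$-Lipschitz on $B_2^p$. It is $(A,2)$-smooth for an explicit matrix $A$ with $\|A\|_2\le1$.
\end{lemma}

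\begin{proof}
The gradient has norm at most $\sum_jj\|\lambda_j\|_2\le2$. For $j\ge2$, slice $\lambda_j$ into symmetric matrices $\lambda_j^a$ indexed by $a\in[p]^{j-2}$, and put
$$
A_j=\Big(\sum_a(\lambda_j^a)^2\Big)^{1/2}.
$$
Then $\|A_j\|_2=\|\lambda_j\|_2$. The Hessian of $\ip{\lambda_j}{y^{\otimes j}}$ is $2c_jN$, where $N=\sum_ay^{\otimes(j-2)}(a)\,\lambda_j^a$. For $\|y\|_2\le1$, the Cauchy--Schwarz inequality gives
$$
\|Nh\|_2^2\le\sum_a\|\lambda_j^ah\|_2^2=\|A_jh\|_2^2.
$$
Thus $N^2\preceq A_j^2$. The square root is operator monotone, so $-A_j\preceq N\preceq A_j$. Take $A=\sum_{j\ge2}c_jA_j$.
\end{proof}

Let $Y=\E[X|G]$ and $W=\Sigma_X-\Sigma_Y=\E(X-Y)(X-Y)^\tran$. In the Taylor expansion of $F(X)$ around $Y$, the linear term has mean zero. Hence
\begin{equation}\label{eq:tensor}
|\E F(X)-\E F(Y)|\le\ip AW\le\|W\|_2.
\end{equation}
This is the tensorization principle of \cite{BSV}, with $\binom j2$ in place of $4^j$.

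\subsection{Measuring the moments}

We use the private principal component analysis of \cite[Sections 5.1 and 5.8]{BSV}, which is built on \cite{KT}. Let $S=\E XX^\tran$. For $2\le s\le p$, it gives an $\e$-differentially private polynomial-time algorithm that outputs an orthogonal projection $P$ of rank $s$ with
\begin{equation}\label{eq:pca}
\E\|(I-P)S(I-P)\|_2^2\lesssim\frac1s+\frac{s^8p^2}{\e^2n^2}.
\end{equation}

\begin{lemma}[Private moments]\label{lem:measure}
Let $\alpha\in(0,1)$ and $p/(\e n)\le\alpha^{9d}$. An $(\e/2)$-differentially private algorithm, polynomial in $n$ and $p^d$, outputs a tuple $a$ with $\max_j\|a_j\|_2\le1$ and $\E\|a-\E\Phi(X)\|_*\le C_d\,\alpha$.
\end{lemma}

\begin{proof}
Let $s=\lceil2\alpha^{-4}\rceil$. If $s\ge p$, take $P=I$. Otherwise compute $P$ as above with parameter $\e/4$. Put $Q=I-P$. By \eqref{eq:pca}, $\E\|QSQ\|_2^2\lesssim\alpha^4$.

Fix $P$. For a random vector $Z$ with $\|Z\|_2\le1$, the Cauchy--Schwarz inequality gives
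$$
\|\E QX\otimes Z\|_2^2=\sum_l\big\|\E[Z(l)\,QX]\big\|_2^2\le\|QSQ\|\sum_l\E Z(l)^2\le\|QSQ\|.
$$
The difference $X^{\otimes j}-(PX)^{\otimes j}$ telescopes into $j$ terms of this form, up to the order of the factors. Thus $\|\E\Phi(X)-\E\Phi(PX)\|_*\le2\|QSQ\|^{1/2}$, whose expectation over $P$ is $O(\alpha)$.

The tuple $\E\Phi(PX)$ lies in a known subspace of dimension at most $ds^d$ and has sensitivity $2\sqrt d/n$. Release it by Lemma~\ref{lem:dp}(c) with parameter $\e/4$. The expected error is at most $C_d\,\alpha^{-4d}/(\e n)\le C_d\,\alpha$. Finally, project each component onto the unit ball, which cannot increase its error.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}}

Set
$$
\alpha=\delta^{1/(9d)},\qquad t=\frac C\eta,\qquad T=\Big\lceil\frac d{\alpha^2}\Big\rceil,\qquad r=\Big\lceil\frac{2Ttp\log^2n}{\e\alpha^{3/2}}\Big\rceil.
$$
We may assume that $\delta$ is small in terms of $d$ and $\eta$, since otherwise any output satisfies the bound. As $\alpha^{-7/2}\le\delta^{-1/4}$, we have $r/n\le C_{d,\eta}\,\delta^{3/4}\le1$. In particular, $kr/n\le C_{d,\eta}\,\alpha$.

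\emph{The algorithm.} Obtain $a$ from Lemma~\ref{lem:measure}, and put $\lambda_1=0$. In round $s$, apply Corollary~\ref{cor:max} to $F_s=\ip{\lambda_s}\Phi$ and the matrix $A$ of Lemma~\ref{lem:curv}, with $\tau=\alpha$ and privacy parameter $\e/(2T)$. Set
$$
y_s=\pi_K(\tilde y+\xi),\qquad\lambda_{s+1}=\pi_\BB\Big(\lambda_s+\frac{a-\Phi(y_s)}{2\sqrt{dT}}\Big).
$$
Here $\lambda_s\in\BB$ denotes the whole tuple in round $s$. It depends only on earlier releases, so the algorithm is $\e$-differentially private.

\emph{One round.} Condition on $a$ and on the earlier rounds. Let $G$ be a label with at most $k$ values, and define $Y$ and $W$ as in \eqref{eq:tensor}. Let $w_g$ be the conditional law of the index given $G=g$. Then $Y=\bar x_{w_G}$ and $W=\E\Sigma_{w_G}$.

If $\PP\{G=g\}\ge r/n$, then $w_g\in\WW_r$, and Corollary~\ref{cor:max} applies to it. The other values have total probability at most $kr/n$, and for them we use $|F_s|\le1$. We also have $\E\|y_s-\tilde y\|_2\lesssim\alpha$. Averaging over $g$ gives
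$$
\E F_s(y_s)\ge\E F_s(Y)-\frac{C'}t\ip AW-C_{d,\eta}\,\alpha,
$$
with an absolute constant $C'$. Choose the constant in $t$ so that $C'/t\le\eta$. By \eqref{eq:tensor},
\begin{equation}\label{eq:round}
\E\ip{\lambda_s}{a-\Phi(y_s)}\le\|a-\E\Phi(X)\|_*+(1+\eta)\|W\|_2+C_{d,\eta}\,\alpha.
\end{equation}

\emph{Conclusion.} The set $\BB$ lies in the Euclidean unit ball, and $\|a-\Phi(y_s)\|_2\le2\sqrt d$. The standard regret bound for projected gradient ascent \cite{Zinkevich} therefore reads
$$
\Big\|a-\frac1T\sum_s\Phi(y_s)\Big\|_*\le\frac1T\sum_s\ip{\lambda_s}{a-\Phi(y_s)}+2\sqrt{\frac dT}.
$$
Combine this with \eqref{eq:round} and Lemma~\ref{lem:measure}, and take the infimum over $G$. We obtain
$$
\E\Big\|\E\Phi(X)-\frac1T\sum_s\Phi(y_s)\Big\|_*\le(1+\eta)\LL_k+C_{d,\eta}\,\alpha,
$$
which proves the theorem. \qed

\section{Optimality}\label{s:opt}

\subsection{Private outputs are averages}

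For a distribution $\mu$ on $B_2^p$, $X\sim\mu$ and $k\ge1$, let
$$
D_k(\mu)=\big\{\E[\varphi(X)X]:\ 0\le\varphi\le k,\ \E\varphi(X)=1\big\}.
$$
This compact convex set consists of the means of all subpopulations of mass at least $1/k$. The next proof uses the familiar fact that a private output cannot single out a record \cite{CN}.

\begin{theorem}[Converse]\label{thm:converse}
Let $x_1,\ldots,x_n$ be independent samples from $\mu$. Let $Z\in B_2^p$ be the output of a $1$-differentially private algorithm. Then, for every $k\ge1$,
$$
\E\dist\big(Z,D_k(\mu)\big)\le\E\dist\big(Z,\conv\{x_i\}\big)+\frac{6n}k.
$$
\end{theorem}

\begin{proof}
For a point $z$, let $z'$ be its metric projection onto $D_k(\mu)$, and put
$$
\mathcal H(z)=\{y:\ \ip{z-z'}{y-z'}>0\}.
$$
This set is empty or an open halfspace, and it is disjoint from $D_k(\mu)$. We have $\mu(\mathcal H(z))<1/k$, since otherwise the mean of $\mu$ on $\mathcal H(z)$ would belong to both sets.

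Let $Z_i$ be the output when $x_i$ is replaced by an independent copy. By privacy and independence,
$$
\PP\{x_i\in\mathcal H(Z)\}\le e\,\PP\{x_i\in\mathcal H(Z_i)\}\le e/k.
$$
So, except with probability $en/k$, no record lies in $\mathcal H(Z)$. In that case the convex hull avoids $\mathcal H(Z)$, and $\dist(Z,\conv\{x_i\})\ge\dist(Z,D_k(\mu))$. On the exceptional event, the distance to $D_k(\mu)$ is at most $2$.
\end{proof}

\begin{remark}[The logarithmic rate]
For algorithms that stay near the hull, the rate $1/\sqrt{\log n}$ is unavoidable without any computational assumption. Let $k=100n$ and $p=\lceil32\log k\rceil$, and let $\mu$ be uniform on $p^{-1/2}\{\pm1\}^p$. By subgaussianity, $D_k(\mu)$ lies in the ball of radius $\sqrt{2\log k/p}\le1/4$. If a random synthetic record $Z$ has expected distance at most $1/4$ from the hull, Theorem~\ref{thm:converse} gives $\E\|Z\|_2^2\le\E\|Z\|_2\le0.6$. Comparing traces shows that the expected Frobenius error of the second moment matrix is at least $0.4/\sqrt p$.
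\end{remark}

\subsection{Instance optimality}

The \emph{population error} of a synthetic data set is the largest difference, over $q\in\QQ$, between its average of $q$ and $\int q\,d\mu$.

\begin{theorem}[Instance optimality]\label{thm:instance}
Let $\beta\ge1$, and let $\QQ$ consist of $M$ functions $q:K\to[0,1]$ of class $C^2$ with $\|\nabla q\|_2\le\beta$ and $\|\nabla^2q\|\le\beta$. Let $\e,\alpha\in(0,1)$ and $t=\beta/\alpha$, let $r$ satisfy \eqref{eq:r}, and let $1\le n_0\le\alpha n/(2\beta r)$.

Let $\mu$ be any distribution on $K$. Suppose that some $1$-differentially private algorithm maps $n_0$ independent samples from $\mu$ to synthetic data in $K$ with expected population error $e_0$. Suppose also that a random record of its output has expected distance $\delta_0$ from the convex hull of those samples. Then Algorithm~\ref{alg:synth}, run on $n$ independent samples from $\mu$, has expected population error at most
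$$
e_0+\beta\delta_0+C\alpha.
$$
\end{theorem}

\begin{proof}
Put $k=\beta n_0/\alpha\le n/(2r)$. Let $Z$ be a random record produced by the competing algorithm, and let $Z'$ be its projection onto $D_k(\mu)\subset K$. By Theorem~\ref{thm:converse} and the Lipschitz bound,
$$
\max_{q\in\QQ}\Big|\E q(Z')-\int q\,d\mu\Big|\le e_0+\beta\delta_0+6\alpha.
$$
By Carath\'eodory's theorem, we may assume that $Z'$ takes finitely many values. Lemma~\ref{lem:sample} assigns to each value $z$ a group $w_z\in\WW_r$ in our sample, with $\E\|\bar x_{w_z}-z\|_2\lesssim1/\sqrt r\lesssim\alpha/\beta$. Let $\nu$ be the law of $w_{Z'}$, with $Z'$ independent of our sample.

By Hoeffding's inequality, $\E\max_q|q(x)-\int q\,d\mu|\lesssim\sqrt{\log(2M)/n}\lesssim\alpha$. Hence $\E\err_\QQ(\nu)\le e_0+\beta\delta_0+C\alpha$. Now apply Theorem~\ref{thm:regular} with $A_q=I$. Its middle term is $O(\beta/t)=O(\alpha)$, and passing back from the sample to the population costs another $O(\alpha)$.
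\end{proof}

\end{document}
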